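# STRONG CONVERGENCE FOR VARIATIONAL INEQUALITY AND FIXED POINT PROBLEMS BEYOND MONOTONICITY AND COMPACTNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We seek a common solution of a fixed point problem for a locally Lipschitz mapping and a variational inequality for a relaxed $(\mu,\nu)$-cocoercive, $L$-Lipschitz mapping defined on a real Hilbert space. To each closed convex constraint set $C$ we assign a number $\chi(C)\in[0,1]$. If $\nu>\mu L^2-\chi(C)L$ and a common solution exists, a backtracking scheme adapted to $C$ converges strongly to one. If the space is separable, $C$ is bounded and noncompact, and $\nu<\mu L^2-\chi(C)L$, no deterministic method based on evaluations converges for all such problems. Every $\ell^p$-ball in $\ell^2$ has $\chi=1$, although on the $\ell^1$-ball the solution set can be noncompact as soon as $\nu<\mu L^2$.

## 1. Introduction and preliminaries

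Many iterative methods for variational inequalities are formulated for relaxed cocoercive mappings. Such mappings need not be monotone, but the usual restriction on their constants makes them strongly monotone. We study how far this restriction can be weakened without losing strong convergence.

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection. Fix $\mu,\nu,L>0$. We use the following terms.

(a) A mapping $A$ is *relaxed $(\mu,\nu)$-cocoercive* if, on its domain,
$$\langle Ax-Ay,x-y\rangle\ge-\mu\|Ax-Ay\|^2+\nu\|x-y\|^2 .$$

(b) $A$ is *admissible* if it is relaxed $(\mu,\nu)$-cocoercive and $L$-Lipschitz.

(c) $T:C\to C$ is a *strict pseudocontraction* if, for some $k\in[0,1)$,
$$\|Tx-Ty\|^2\le\|x-y\|^2+k\|(I-T)x-(I-T)y\|^2,\quad\forall x,y\in C .$$
Such a mapping is Lipschitz with constant $(1+k)/(1-k)$.

The normal cone of $C$ and its graph are
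$$N_C(u)=\{v:\langle v,y-u\rangle\le0\ \ \forall y\in C\},\qquad \Gamma=\{(u,v):u\in C,\ v\in N_C(u)\}.$$
The variational inequality has the solution set $VI(C,A)=\{u\in C:(u,-Au)\in\Gamma\}$. With $F(T)$ the fixed point set of $T$, our problem is to find a point of
$$F=F(T)\cap VI(C,A).$$
The constants will enter through
$$\sigma=(\mu L^2-\nu)/L .$$

For cocoercive $A$ and nonexpansive $T$, Takahashi and Toyoda [16] gave a weakly convergent scheme, and Iiduka and Takahashi [8] a strongly convergent one. Using Moudafi's viscosity technique [11], Qin, Kang, Su and Shang [14] considered
$$\begin{cases}z_n=\omega_nx_n+(1-\omega_n)P_C(x_n-t_nAx_n),\\ y_n=\delta_n\big(kx_n+(1-k)Tx_n\big)+(1-\delta_n)z_n,\\ x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_ny_n,\end{cases}$$
where $A$ is admissible, $T$ is a strict pseudocontraction and $f$ is a contraction. Their strong convergence theorem assumes $0<t_n\le2(\nu-\mu L^2)/L^2$, and hence $\sigma<0$. In that range $A$ is strongly monotone and $VI(C,A)$ is a single point; see Saeidi [15].

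Later work on nonmonotone problems often uses the weak Minty condition of Diakonikolas, Daskalakis and Jordan [5]: for some solution $x^*$ and some $\rho\ge0$,
$$\langle g,u-x^*\rangle\ge-\rho\|g\|^2,\quad\forall u\in C,\ g\in Au+N_C(u).\tag{1.1}$$
Alacaoglu, Kim and Wright [1] reached the range $\rho<1/L$. Evens, Pas, Latafat and Patrinos [6] studied semimonotone operators, a class containing (a), and proved convergence of Douglas–Rachford splitting under a primal–dual variant of (1.1). These results are finite-dimensional, and their hypotheses involve $A$ and $N_C$ jointly. Anagnostides, Panageas and Yan [2] exploit the shape of the constraint set, for instance to solve affine variational inequalities on a Euclidean ball.

Our condition uses only $\sigma$ and one number attached to $C$. A sequence $(u_k,v_k)$ in $\Gamma$ is a *test sequence* if $u_k\rightharpoonup u$, $v_k\rightharpoonup v$, and the limits
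$$a=\lim\|u_k-u\|>0,\qquad b=\lim\|v_k-v\|,\qquad h=\lim\langle u_k-u,v_k-v\rangle$$
exist. Its *ratio* is $b/a$. If $b>0$, its *cosine* is $h/(ab)$. Letting $l\to\infty$ and then $k\to\infty$ in $\langle u_k-u_l,v_k-v_l\rangle\ge0$ shows that the cosine lies in $[0,1]$.

Let $J\subset(0,\infty)$ be a compact interval of positive length. A set $G\subset\Gamma$ is *$(\theta,J)$-acute* if every test sequence in $G$ with ratio in $J$ has cosine at least $\theta$. Define
$$\chi(C)=\sup\{\theta\in[0,1]:\ \Gamma\text{ is a countable union of }(\theta,[1,2])\text{-acute sets}\}.\tag{1.2}$$

We prove that strong convergence can be achieved when $\sigma<\chi(C)$, for every locally Lipschitz $T$. We also prove that this threshold is exact, apart from the case of equality, for every bounded noncompact set in a separable space. The countable union in (1.2) is essential. It lets us treat problems whose solution set is bounded but not compact and for which (1.1) fails for every $\rho$ (Example 2.1).

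The scheme is a search procedure, not a viscosity iteration, and we claim no rate when $\sigma\ge0$. In that range, unless $C$ is compact, it needs $A$ on all of $H$. It also uses finite sets that do not depend on $A$ or $T$, but are obtained nonconstructively for a general $C$.

Several underlying ideas are classical. Cosines of operators go back to Gustafson [7], shrinking finite covers to Darbo [4], and Lipschitz exclusion tests to Piyavskii [13]. Lemma 1.2 is a relaxed proximal iteration of the kind used in [1, 3]. The negative result combines a Cantor–Bendixson argument (see [9]) with a resisting oracle [12].

We prepare the proofs with five lemmas.

**Lemma 1.1.** *Whether $\Gamma$ is a countable union of $(\theta,J)$-acute sets does not depend on $J$.*

*Proof.* For $\lambda>0$, the map $(u,v)\mapsto(u,\lambda v)$ is a bijection of $\Gamma$. It turns a cover by $(\theta,J)$-acute sets into a cover by $(\theta,\lambda J)$-acute sets. Any other interval $J'$ is covered by finitely many intervals $\lambda J$. The common refinement of the corresponding covers is countable and consists of $(\theta,J')$-acute sets. □

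Put $c=1/(2\mu)$ and $R=(c^2+2c\nu)^{1/2}$. Then
$$R>c,\qquad R^2=c^2-2c\sigma L+L^2.\tag{1.3}$$
Expanding the square shows that every admissible $A$ satisfies
$$\|Ax-Ay+c(x-y)\|\ge R\|x-y\|.\tag{1.4}$$

**Lemma 1.2.** *Let $\sigma<1$ and let $A:H\to H$ be admissible. Given $e\in H$ and $\varepsilon>0$, finitely many evaluations of $A$ produce a point $z$ with $\|Az+cz-e\|\le\varepsilon$.*

*Proof.* By (1.3), $c+R>L$. Choose $t$ with $\max\{c,L\}<t<c+R$, and put $\eta=(t-c)/R\in(0,1)$. The inverse $S=(A+tI)^{-1}$ exists, and $Sy$ is computed to any prescribed accuracy by iterating the contraction $z\mapsto(y-Az)/t$.

Put $B=(A+cI)S$ and $g=By-By'$. Then $y-y'=g+(t-c)(Sy-Sy')$, and by (1.4) the last term has norm at most $\eta\|g\|$. Hence $\langle y-y',g\rangle\ge(1-\eta)\|g\|^2$ and $\|y-y'\|\le(1+\eta)\|g\|$. It follows that
$$\|y-y'-(1-\eta)g\|^2\le\Big(1-\frac{(1-\eta)^2}{(1+\eta)^2}\Big)\|y-y'\|^2 .$$
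Thus $y\mapsto y-(1-\eta)(By-e)$ is a contraction. The inexact iteration
$$\|z_k-Sy_k\|\le2^{-k},\qquad y_{k+1}=y_k-(1-\eta)(Az_k+cz_k-e)$$
converges to its fixed point, so $Az_k+cz_k\to e$. We stop when the required inequality holds. □

Suppose now that $0\le\sigma<\chi(C)$. Fix $\theta\in(\sigma,\chi(C))$ and $J_0=[(R-c)/2,\,2L]$, noting that $R-c\le L$. By (1.3), we can fix $\gamma\in(1/2,1)$ so close to $1$ that
$$\frac{c+R}{2}<\gamma R,\qquad c^2-2c\theta\gamma L+L^2<\gamma^2R^2 .\tag{1.5}$$

**Lemma 1.3.** *With these choices, let $G$ be $(\theta,J_0)$-acute, $z,w\in H$ and $\rho>0$. There is a finite set $W=W(G,z,w,\rho)\subset H$ such that every $(u,v)\in G$ with $\|u-z\|\le\rho$ and $\|v-w\|\le L\rho$ satisfies*
$$\operatorname{dist}(u,W)<\gamma\rho\quad\text{or}\quad\operatorname{dist}(cu-v,W)<\gamma R\rho .$$

*Proof.* Suppose that no finite set works. Enumerate the rationals, beginning with $0$. Inductively, let $W_k$ consist of the linear combinations of $u_l,v_l$ $(l<k)$ with coefficients among the first $k$ rationals, and choose a pair $(u_k,v_k)$ for which $W_k$ fails.

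The sets $W_k$ increase, and their union is dense in the closed linear span of all the $u_k,v_k$. Pass to a subsequence for which the weak limit $(u,v)$ and the limits $a,b,h$ exist. Both $u$ and $cu-v$ belong to that span. Therefore
$$a\ge\gamma\rho,\qquad D:=\lim\|c(u_k-u)-(v_k-v)\|\ge\gamma R\rho .$$
Since $\|u_k-z\|^2\to a^2+\|u-z\|^2$, we have $a\le\rho$. Likewise $b\le L\rho$, so $b/a<2L$.

If $b/a<(R-c)/2$, then $D\le ca+b\le(c+R)\rho/2<\gamma R\rho$, a contradiction. Otherwise $b/a\in J_0$, so $h\ge\theta ab$ and
$$D^2=c^2a^2-2ch+b^2\le c^2\rho^2-2c\theta\gamma\rho b+b^2 .$$
The right side is convex in $b\in[0,L\rho]$. By (1.5), it is less than $\gamma^2R^2\rho^2$ at both endpoints. This is again a contradiction. □

**Lemma 1.4.** *Assume that $\sigma<\chi(C)$ or that $C$ is compact. There are $\beta\in(0,1)$ and a cover $\Gamma=\bigcup_{i\ge1}G_i$ with the following property. For admissible $A:H\to H$, $i\ge1$, $z\in C$ and $\rho>0$, finitely many evaluations of $A$ produce a finite set $Z_i(z,\rho)\subset C$ such that*
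$$(x,-Ax)\in G_i,\quad\|x-z\|\le\rho\quad\Longrightarrow\quad\operatorname{dist}(x,Z_i(z,\rho))\le\beta\rho .\tag{1.6}$$
*If $\sigma<0$ or $C$ is compact, $A$ need only be defined on $C$.*

*Proof.* If $\sigma<0$, then $A$ is strongly monotone with constant $|\sigma|L$. The mapping $P_C(I-|\sigma|L^{-1}A)$ fixes the solution and is $\beta$-Lipschitz for $\beta^2=\max\{1-\sigma^2,1/4\}$. Take $G_i=\Gamma$, and let $Z_i(z,\rho)$ consist of the image of $z$.

If $\sigma\ge0$ and $C$ is compact, take $G_i=\Gamma$, $\beta=1/2$ and a finite $\rho/2$-net of $C$.

In the remaining case, Lemma 1.1 gives a cover by $(\theta,J_0)$-acute sets $G_i$. Put $\beta=(1+\gamma)/2$ and $W=W(G_i,z,-Az,\rho)$. For each $e\in W$, use Lemma 1.2 to find $\hat e$ with
$$\|A\hat e+c\hat e-e\|\le(\beta-\gamma)R\rho .$$
Let $Z_i(z,\rho)=\{P_Ce,\ P_C\hat e:e\in W\}$.

For $x$ as in (1.6), Lemma 1.3 applies to $(x,-Ax)$. It gives $e\in W$ with $\|x-e\|<\gamma\rho$ or $\|Ax+cx-e\|<\gamma R\rho$. In the second case (1.4) yields $\|x-\hat e\|\le\beta\rho$. Projection onto $C$ does not increase distances to $x$, so (1.6) holds. □

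**Lemma 1.5** (Lin and Sternfeld [10]). *Every noncompact closed convex subset of a Banach space has a Lipschitz self-mapping without fixed points.*

## 2. Main results

For $z\in C$ put
$$\Delta(z)=\min\{1,\ \|z-P_C(z-Az)\|+\|z-Tz\|\}.$$
The zeros of $\Delta$ are exactly the points of $F$.

**Theorem 2.1.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $A:H\to H$ be relaxed $(\mu,\nu)$-cocoercive and $L$-Lipschitz, let $T:C\to C$ be locally Lipschitz, and assume $F\ne\emptyset$. Suppose that*
$$\nu>\mu L^2-\chi(C)L$$
*or that $C$ is compact. Take $\beta$ and $Z_i$ from Lemma 1.4, and fix $x_0\in C$. Start with a list of the nodes $(i,j,x_0,j)$, $i,j\ge1$, enumerated in any order. At step $n\ge1$:*

(a) *remove the first node $(i,j,z,\rho)$ from the list and set $x_n=z$;*

(b) *if $\Delta(z)\le j\rho$, put at the front of the list the nodes*
$$(i,j,y,\beta\rho),\qquad y\in Z_i(z,\rho),\quad\|y-z\|\le2\rho .$$

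*Then $\{x_n\}$ converges strongly to a point of $F$. If $\nu>\mu L^2$ or $C$ is compact, it suffices that $A$ be defined on $C$.*

*Proof.* Call the initial nodes roots, and call the nodes inserted in (b) the children of the removed node. Each node has finitely many children, and the algorithm traverses the resulting trees depth first.

First, we show that one of these trees is infinite. Fix $x^*\in F$ and choose $i$ with $(x^*,-Ax^*)\in G_i$. The function $\Delta$ is bounded, is Lipschitz near $x^*$, and vanishes at $x^*$. Hence there is an integer $j\ge\max\{1,\|x_0-x^*\|\}$ such that
$$\Delta(z)\le j\|z-x^*\|,\quad\forall z\in C.$$
Any node $(i,j,z,\rho)$ with $\|z-x^*\|\le\rho$ therefore passes the test in (b). By (1.6), some $y\in Z_i(z,\rho)$ satisfies $\|y-x^*\|\le\beta\rho$. Then $\|y-z\|\le2\rho$, so $(i,j,y,\beta\rho)$ is a child with the same property. By induction, the root $(i,j,x_0,j)$ has infinitely many descendants.

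Next, we prove convergence. Let $\xi_0$ be the first root with infinitely many descendants. Given $\xi_k$, let $\xi_{k+1}$ be its first child with infinitely many descendants. Write $\xi_k=(i_0,j_0,z_k,\rho_k)$, so that $\rho_k=j_0\beta^k$.

The roots before $\xi_0$, and the children of $\xi_k$ before $\xi_{k+1}$, are finite in number and have finite subtrees. Thus each $\xi_k$ is reached at a finite step $n_k$. Its subtree is infinite, so every node removed afterwards descends from it. Summing the bounds in (b) along a branch gives
$$\|x_n-z_k\|\le\frac{2\rho_k}{1-\beta},\quad\forall n\ge n_k .$$
Hence $\{x_n\}$ is a Cauchy sequence. Its limit $\bar x\in C$ is also the limit of $\{z_k\}$.

Finally, each $\xi_k$ has a child, so $\Delta(z_k)\le j_0\rho_k\to0$. By continuity $\Delta(\bar x)=0$, that is, $\bar x\in F$. □

We turn to the converse. A *method* is a deterministic rule, which may depend in any way on $C,\mu,\nu,L$. In round $n$ it chooses a query $q_n\in H$ from the earlier answers. It receives $Aq_n$, and also $Tq_n$ if $q_n\in C$, and then outputs a point $x_n$. The algorithm of Theorem 2.1 is a method once each output is repeated during the finitely many evaluations of a step.

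We use the following condition.

(W) There is a test sequence with $\|v_k\|=1$ and $v_k\rightharpoonup0$.

Every bounded noncompact $C$ satisfies (W). Indeed, take $y_k\in C$ with $y_k\rightharpoonup y$ and $\|y_k-y\|\to\delta>0$. Put $v_k=(y_k-y)/\|y_k-y\|$, and let $u_k$ maximize $\langle v_k,\cdot\rangle$ on $C$. Along a subsequence $u_k\rightharpoonup u$, and
$$\|u_k-u\|\ge\langle v_k,u_k-u\rangle\ge\langle v_k,y_k-u\rangle\to\delta .$$
A further subsequence is the required test sequence.

We call $C$ *uniformly convex* if for each $\delta>0$ there is $\delta'>0$ such that $C$ contains the ball of radius $\delta'$ about $(x+y)/2$ whenever $x,y\in C$ and $\|x-y\|\ge\delta$.

**Theorem 2.2.** *Let $H$ be separable, and suppose that $\chi(C)<1$ or that $C$ satisfies* (W). *Let*
$$\nu<\mu L^2-\chi(C)L$$
*and $\tau>1$. For every method there are an admissible $A:H\to H$ and a $\tau$-Lipschitz $T:C\to C$ such that $F\ne\emptyset$ and the outputs do not converge strongly to a point of $F$. If $\chi(C)<1$ and $C$ is uniformly convex, $T$ can be chosen nonexpansive.*

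*Proof.* We construct $A$ and $T$ while the method runs. There are two cases.

- *Case 1:* $\chi(C)<1$. Choose $\theta$ with $\chi(C)<\theta<\min\{\sigma,1\}$.
- *Case 2:* $\chi(C)=1$ and (W) holds. Put $\theta=1$, so that again $\theta<\sigma$.

**Step 1. The form of $A$.** We shall take
$$A=\frac{L}{1+2\varepsilon}(E-U),$$
where $E$ is $\varepsilon$-Lipschitz and $U$ is linear with
$$\|x\|\le\|Ux\|\le(1+\varepsilon)\|x\|,\qquad\langle Ux,x\rangle\le(1+\varepsilon)\theta\|x\|^2 .\tag{2.1}$$
Such an $A$ is $L$-Lipschitz. It is admissible provided that
$$\mu L^2\Big(\frac{1-\varepsilon}{1+2\varepsilon}\Big)^2-L\,\frac{(1+\varepsilon)\theta+\varepsilon}{1+2\varepsilon}\ge\nu .$$
Since $\theta<\sigma$, we can fix $\varepsilon\in(0,1)$ for which this holds.

Call $(u,v)\in\Gamma$ *realized* if $Eu-Uu+v=0$. As $N_C(u)$ is a cone, this implies $u\in VI(C,A)$.

**Step 2. Two subsets of $\Gamma$.** We define sets $K,Y\subset\Gamma$, a class of *usable* test sequences in $K$, and a test sequence $(r_k,s_k)\rightharpoonup(r,s)$ in $Y$ called the *reserve*. They will have two properties:

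(i) every neighbourhood of a point of $K$ contains a usable sequence;

(ii) every neighbourhood of $(u,v)\in Y$ contains a pair $(u',v')\in Y$ with $u'\ne u$.

*Case 1.* Put $J=[1,1+\varepsilon]$. Let $O$ be the union of all relatively open subsets of $\Gamma$ that are countable unions of $(\theta,J)$-acute sets. By separability, $O$ is itself such a countable union. Hence $K=\Gamma\setminus O$ is nonempty, by Lemma 1.1.

If an open set $V$ meets $K$, then $V\cap K$ is not acute, since otherwise $V\cap\Gamma\subset O$. Call a test sequence in $K$ usable if its ratio lies in $J$ and its cosine is less than $\theta$. Then (i) holds, and (ii) follows with $Y=K$. Any usable sequence serves as the reserve.

*Case 2.* Put $K=C\times\{0\}$ and call all its test sequences usable. With $u_k$ from (W), the sequences $((1-t)y+tu_k,0)$, for $y\in C$ and small $t>0$, prove (i).

Let $Y$ consist of the pairs $(u,v)\in\Gamma$ for which $v\ne0$ lies on the boundary of $N_C(u)$ in $H$. For such a pair there are points $y$ arbitrarily near $u+v$ with $u':=P_Cy\ne u$. Let $y'$ be the last point on the segment from $y$ to $u+v$ whose projection is $u'$. If $y$ is near enough to $u+v$, then $(u',y'-u')$ is near $(u,v)$ and belongs to $Y$. This proves (ii).

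We may assume that the pairs in (W) belong to $Y$. To see this, choose unit vectors $v_k'\perp v_k$ with $v_k'\rightharpoonup0$. If $v_k$ is interior to $N_C(u_k)$, then $-v_k\notin N_C(u_k)$, because $C$ is not a singleton. The unit circle of $\operatorname{span}\{v_k,v_k'\}$ then contains a boundary point of the cone, and we use it in place of $v_k$. The new normals are still weakly null. After rescaling them and passing to a subsequence, we obtain a reserve of ratio $1$ with $s=0$.

In both cases we pass to a subsequence and fix $d>0$ so that the points $r,r_1,r_2,\dots$ have mutual distances greater than $5d$.

**Step 3. Three operations.** At any time $U$ is defined on a finite-dimensional subspace $M$, and its values there are never changed. The mapping $E$ is defined on $H$ and has bounded, finite-dimensional range. We enlarge $M$ whenever a new value of $U$ is needed, as follows.

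- In Case 1 we keep $U(M)\subset M$ and put $U=-I$ on the new orthogonal directions.
- In Case 2 we keep $U$ isometric. The new orthogonal directions are sent to directions orthogonal to $U(M)$ and to the current nonzero offset, defined below.

A *correction at $y$* adds to $E$ a term $\psi(\cdot)e$, where $e\in H$ and $\psi:H\to[0,1]$ is Lipschitz. The function $\psi$ equals $1$ near $y$. It vanishes at all answered queries and outside the ball of radius $d$ about $y$. The $l$-th correction must have supremum norm and Lipschitz constant at most $2^{-l}\varepsilon$.

The reserve, or a usable sequence, written $(u_k,v_k)\rightharpoonup(u,v)$, is *prepared* if $u\in M$ and
$$Eu_k-Uu+v\to w.\tag{2.2}$$
Here the *offset* $w$ must be $0$, with one exception: for a usable sequence in Case 2 we require $w\perp U(M)$ and $\|w\|=a$. Only one such offset is current at any time.

**(I)** *A prepared sequence has terms of arbitrarily large index that can be realized.*

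The projections of $u_k-u$ and $v_k-v$ onto any fixed finite-dimensional space tend to zero. For a large $k$, consider the following extension of $U$.

- In Case 1, the projections of $u_k-u$ and $v_k-v$ onto $M^\perp$ span a plane. On it, let $U$ be $b/a$ times the rotation through $\arccos(h/(ab))$, directed from the first projection towards the second.
- In Case 2, take the normalized projection of $u_k-u$ onto $M^\perp$. For a usable sequence, send it to $w/a$; this offset then ceases to be current. For the reserve, send it to the normalized component of $v_k$ orthogonal to $U(M)$ and to the current offset.

Each extension preserves (2.1) and puts $u_k$ in the domain of $U$. With $w$ the offset of the sequence in question, these extensions satisfy
$$U(u_k-u)-(v_k-v)-w\to0\quad(k\to\infty).$$
By (2.2), $Eu_k-Uu_k+v_k\to0$. For large $k$, the point $u_k$ is at distance at least $a/2$ from the finitely many answered queries. So $\psi$ can be chosen with a Lipschitz constant independent of $k$. For a sufficiently large $k$, the extension and one correction at $u_k$ realize $(u_k,v_k)$.

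**(II)** *If a pair $(y,v')\in K$ is realized and $y$ is not an answered query, then a usable sequence can be prepared in any neighbourhood of this pair.*

Fix a function $\psi$ for a correction at $y$. By (i), take a usable sequence within distance $\delta$ of $(y,v')$, so that $a\le\delta$. Put $u$ into $M$, choose an offset $w$ as required, and pass to a subsequence along which $Eu_k$ converges. Then $\lim Eu_k-Uu+v-w=O(\delta)$. For small $\delta$, one correction gives (2.2).

**(III)** *If a pair $(y,v')\in Y$ is realized and $y$ is not an answered query, then an arbitrarily close pair of $Y$ with a different first component can be realized instead.*

Fix $\psi$ as before and apply (ii). The defect of the new pair tends to zero with its distance from $(y,v')$, so one correction removes it.

**Step 4. Answering the queries.** Begin with $r\in M$ and $E\equiv Ur-s$, so that the reserve is prepared. In Case 1, realize one of its terms by (I), remove it from the reserve, and call its first component $z_0$. In Case 2, the pair $(r,0)\in K$ is already realized, and we put $z_0=r$. By (II), prepare a *working sequence* close to this realized pair.

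We maintain a closed *protected set*, which only decreases. It is the union of the following closed balls:

- the balls of radius $d$ about the remaining points $r_k$;
- balls of a common positive radius about the first components of the working sequence, all lying within distance $d$ of $z_0$;
- at times, one ball about the first component of a realized pair of $Y$, called the *candidate*.

By passing to a subsequence, we always keep the working balls uniformly separated.

There are two phases, and we start in phase A. When the method names $q_n$, we act as follows before answering.

*Phase A.* Realize a term of the working sequence by (I). By (II), prepare a new working sequence within $2^{-n}$ of that pair. Choose its balls inside the ball of the realized term, and let them replace the old working balls.

*Phase B.* If there is no candidate, obtain one by applying (I) to the reserve, and transfer the chosen term with its ball out of the reserve. If the first component of the candidate equals $q_n$, move the candidate by (III), by less than $2^{-n}$ and within the interior of its ball. Then replace its ball by a smaller one, centred at its first component, which omits $q_n$.

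In either phase, we next discard a nonempty initial segment of both the reserve and the working sequence, with their balls. We discard enough terms to leave $q_n$ unprotected. Denote the resulting protected set by $P_n$. Put into $M$ both $q_n$ and the $n$-th member of a fixed dense sequence of $H$, and answer with the current value of $Aq_n$. The answer $Tq_n$ is specified in Step 5.

After the output $x_n$, we change phase by these rules.

- Pass from A to B if $\|x_n-z_0\|<2d$.
- Pass from B to A if $\|x_n-r_k\|<2d$, where $r_k$ is the reserve point from which the candidate came. Then discard the candidate and its ball.

All the operations are legitimate. No protected point is an answered query. Each correction is supported within $2d$ of $z_0$ or of the relevant $r_k$, and these regions are disjoint. Hence the reserve stays prepared throughout, and the working sequence stays prepared during phase B.

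In the limit, $U$ extends to $H$ and satisfies (2.1). The mappings $E$ converge uniformly to an $\varepsilon$-Lipschitz mapping. The resulting $A$ is admissible and agrees with every answer.

Put $P_\infty=\bigcap_nP_n$. If phase A occurs in infinitely many rounds, the pairs realized in those rounds form a Cauchy sequence. Otherwise the candidates of the final phase B do. In either event the limit lies in the closed set $\Gamma$, and it is realized by the final $E$ and $U$, by uniform convergence. Its first component lies in every $P_n$. Thus
$$P_\infty\cap VI(C,A)\ne\emptyset .\tag{2.3}$$

On the other hand, $\{x_n\}$ does not converge to a point of $P_\infty$. There are three possibilities.

- If the phase changes infinitely often, the outputs at consecutive changes are more than $d$ apart.
- If the phase is eventually A, every reserve ball is eventually discarded. So $P_\infty$ lies within $d$ of $z_0$, while $\|x_n-z_0\|\ge2d$ for large $n$.
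- If the phase is eventually B, every working ball and every reserve ball is eventually discarded. So $P_\infty$ lies within $d$ of the relevant $r_k$, while $\|x_n-r_k\|\ge2d$ for large $n$.

**Step 5. The mapping $T$.** It remains to arrange that $F=P_\infty\cap VI(C,A)$. Put $D_n=P_n\cup\{q_1,\dots,q_{n-1}\}$. A point first queried in round $n$ is not in $D_n$, so $\bigcap_nD_n=P_\infty$. The function
$$\varphi(x)=\sum_{n\ge1}2^{-n}\min\{1,\operatorname{dist}(x,D_n)\}$$
is $1$-Lipschitz, takes values in $[0,1]$, and vanishes exactly on $P_\infty$. Only the first $n$ terms contribute to $\varphi(q_n)$, so this value is known in round $n$.

The set $C$ is noncompact, since a test sequence exists. By Lemma 1.5, fix in advance a Lipschitz mapping $S:C\to C$ without fixed points. Define
$$Tx=x+\varepsilon'\varphi(x)\frac{Sx-x}{\max\{1,\|Sx-x\|\}} .$$
The quotient is bounded and Lipschitz. For a small $\varepsilon'\in(0,1)$, depending only on $S$ and $\tau$, the mapping $T$ is a $\tau$-Lipschitz self-mapping of $C$ with $F(T)=C\cap P_\infty$. Together with Step 4, this proves the first assertion.

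Finally, let $C$ be uniformly convex, in Case 1. Usable sequences have $b>0$, so $K$ contains a pair with nonzero normal. Choose the reserve very close to such a pair. No correction affects $r$, so $(E-U)r=-s$, and $E-U$ is $3$-Lipschitz. We can therefore fix in advance a closed ball $D_0$ about $r$ that contains all protected balls and no zero of $A$.

Let $y\in C\setminus D_n$ have a unit normal $v$. By uniform convexity, there is $\delta'>0$ with $\langle v,x-y\rangle\le-\delta'$ for all $x\in C\cap D_n$. By separability, there are countably many closed half-spaces containing $C\cap D_n$ such that each such $y$ lies outside one of them. Let $S_n$ be a convex combination, with positive weights, of the projections onto these half-spaces; put $S_n=I$ if none is needed. Put $S_0=P_{D_0}$ and
$$T=P_C\sum_{n\ge0}2^{-n-1}S_n .$$
This mapping is nonexpansive. If $q_n\in C$, then $S_lq_n=q_n$ for $l>n$, so $Tq_n$ is known in round $n$.

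By (2.3), the set $C$, the ball $D_0$ and all the half-spaces have a common point $y^*$. For each of these sets $D$,
$$\|P_Dx-y^*\|^2\le\|x-y^*\|^2-\operatorname{dist}(x,D)^2.$$
It follows that $F(T)$ is their intersection, which contains $C\cap P_\infty$. Conversely, a point $x\in F$ lies in $D_0$, so it has the nonzero normal $-Ax$. It must therefore lie in every $D_n$. Hence $F=P_\infty\cap VI(C,A)$, as required. □

We now draw some consequences. The first is the extension of [14, Theorem 2.1] within its own class of mappings $T$.

**Corollary 2.1.** *Let $A:H\to H$ be admissible, let $T:C\to C$ be a strict pseudocontraction, and assume $F\ne\emptyset$. If $\nu>\mu L^2-\chi(C)L$, the sequence of Theorem 2.1 converges strongly to a point of $F$. If $\nu>\mu L^2$, then $A$ need only be defined on $C$, and the sequence converges linearly to the unique point of $F$.*

*Proof.* Strict pseudocontractions are Lipschitz. For $\sigma<0$ each node has at most one child, so after finitely many restarts the algorithm is the classical contraction iteration from Lemma 1.4. □

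Call a method *convergent on $C$* if its outputs converge strongly to a point of $F$ for all admissible $A:H\to H$ and all Lipschitz $T:C\to C$ with $F\ne\emptyset$. The two theorems give the following classification.

**Corollary 2.2.** *Let $H$ be separable and $C$ bounded. If $C$ is compact, a convergent method exists for all $\mu,\nu,L$. If $C$ is not compact, one exists when $\nu>\mu L^2-\chi(C)L$, and none exists when $\nu<\mu L^2-\chi(C)L$.*

**Corollary 2.3.** *Let $1\le p\le\infty$ and $B_p=\{x\in\ell^2:\|x\|_p\le1\}$. Then $\chi(B_p)=1$. A convergent method on $B_p$ exists when $\nu>\mu L^2-L$, and none exists when $\nu<\mu L^2-L$.*

*Proof.* For $p=2$, normals at $u$ are nonnegative multiples of $u$, so every test sequence with $b>0$ has cosine $1$.

Let $p\ne2$, and let $(u,v)\in\Gamma$ with $v\ne0$. If $p=1$, then $u$ is finitely supported. If $p=\infty$, then $v$ is finitely supported. Otherwise equality in Hölder's inequality gives $|v(i)|=\lambda|u(i)|^{p-1}$ for some $\lambda>0$. Since $u(i)\to0$, there is in every case an $N$ such that, for all $i>N$,
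$$|v(i)|\le\tfrac13|u(i)|\quad(p>2),\qquad |u(i)|\le\tfrac13|v(i)|\quad(p<2).\tag{2.4}$$
Let $G_N$ be the set of pairs in $\Gamma$ satisfying (2.4) for all $i>N$. These sets and $B_p\times\{0\}$ cover $\Gamma$.

For a test sequence we have $a^2=\lim_{m}\lim_k\sum_{i>m}|u_k(i)|^2$, and likewise for $b^2$. Thus test sequences in $G_N$ have ratio at most $1/3$ or at least $3$, and those in $B_p\times\{0\}$ have ratio $0$. No ratio lies in $[1,2]$, so $\chi(B_p)=1$.

The pairs $(e_k,e_k)$ of unit coordinate vectors verify (W). Theorems 2.1 and 2.2 now apply. □

**Remark 2.1.** For $B_p$ with $p\ne2$, the finite sets in Lemma 1.3 can be taken to be explicit grids. Replace $1/3$ in (2.4) by a small $\delta>0$. Choose $m\ge N$ so that the tails of $z$ and $w$ beyond $m$ have norms at most $\rho$ and $L\rho$.

If $p<2$, the tail of $u$ has norm at most $2\delta L\rho$, and a fine grid for its first $m$ coordinates serves as $W$. If $p>2$, the tail of $v$ has norm at most $2\delta\rho$, and we take $W$ to be $cz$ minus a fine grid for the first $m$ coordinates of $v$. For $B_p\times\{0\}$, take $W=\{cz\}$.

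**Example 2.1.** Let $C=B_1$ and $\sigma>0$. Split the coordinates into blocks of size $N\ge\max\{2,\sigma^{-2}\}$. Let $u_k$ be the first unit vector of the $k$-th block, and let $v_k$ be the normalized indicator of that block. Then $v_k\in N_C(u_k)$ and $\langle u_k,v_k\rangle=N^{-1/2}\le\sigma$.

Let $U$ rotate $u_k$ to $v_k$ in each plane $\operatorname{span}\{u_k,v_k\}$, and let $U=-I$ on the orthogonal complement of these planes. Then $A=-LU$ is admissible and every $u_k$ belongs to $VI(C,A)$. So the solution set is bounded and not compact.

Moreover, $-tv_k\in Au_k+N_C(u_k)$ for $0<t\le L$. If (1.1) held, letting $t\to0$ would give $\langle v_k,x^*\rangle\ge N^{-1/2}$ for all $k$, contradicting $v_k\rightharpoonup0$. Thus (1.1) fails for every $x^*$ and $\rho$. Theorem 2.1 nevertheless applies for all $\sigma<1$.

The sequences $(u_k,v_k)$ have ratio $1$ and cosine $N^{-1/2}$. Without the countable union, (1.2) would therefore give $0$ for $B_1$ instead of $1$.

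**Remark 2.2.** The number $\chi$ takes every value in $[0,1]$. On $\ell^2\times\ell^2$, let $Q=\operatorname{diag}(1-\kappa,1+\kappa)$ with $0<\kappa<1$. Put $C=\{x:\langle Qx,x\rangle\le1\}$ and $\chi_0=\sqrt{1-\kappa^2}$. Normals at $x$ are nonnegative multiples of $Qx$, and $\|Qx-x\|\le\kappa\|x\|$. So all cosines are at least $\chi_0$.

Let $V=\{(\sqrt{1+\kappa}\,y,\sqrt{1-\kappa}\,y):y\in\ell^2\}$, and consider the closed set $\{(x,Qx/\chi_0):x\in V\cap\partial C\}\subset\Gamma$. Each of its nonempty relatively open subsets contains a test sequence of ratio $1$ and cosine $\chi_0$. Closures of acute sets are acute, so Baire's theorem gives $\chi(C)=\chi_0$. These sets are uniformly convex, so by Theorem 2.2 their threshold cannot be improved even for nonexpansive $T$. The same Baire argument with the pairs $((y,0),(0,y))$ gives $\chi(\ell^2\times\{0\})=0$.

**Remark 2.3.** We have not decided the critical case $\nu=\mu L^2-\chi(C)L$, or the case $\sigma>1$ for unbounded sets with $\chi(C)=1$ that fail (W). For a general $C$, Theorem 2.2 uses Lipschitz mappings $T$. It leaves open whether some sets allow a larger threshold when $T$ is restricted to strict pseudocontractions.
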